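\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\HR}{\mathcal{R}_{p,q}^{(n)}}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Gam}{Gamma}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{\bf The central limit theorem for the H\"older ratio\\ -- a short proof by Young's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fr\"uhwirth and Prochno proved a central limit theorem for the quotient of the two sides of H\"older's inequality, evaluated at independent uniform random points of the $\ell_p^n$ and $\ell_q^n$ balls or spheres, where $p,q\in(1,\infty)$ are conjugate. We give a short proof, covering the volume, cone and surface measures, from the one-dimensional central limit theorem. Young's inequality turns the denominator into a sum of $n$ independent terms, with a non-negative error whose mean is less than $1$. Combined with the classical Berry--Esseen theorem, the same estimate gives the rate $n^{-1/2}$ in Kolmogorov distance. This removes a logarithmic factor, as Fr\"uhwirth and Prochno had conjectured.
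\end{abstract}

\section{Introduction \& Main results}

An inequality that admits no dimension-free reverse may still be reversible, up to a constant, at most points of a high-dimensional space. Gluskin and Milman \cite{GM} showed this for the arithmetic-geometric mean inequality on the Euclidean sphere. Aldaz \cite{AldazAGM} then found the constant at which the quotient of the two means concentrates, and Kabluchko, Prochno, and Vysotsky \cite{KPV} described its fluctuations and large deviations on $\ell_p^n$ balls and spheres.

Fr\"uhwirth and Prochno \cite{FP} took up the same question for H\"older's inequality. For conjugate exponents $p,q$ and random vectors $X^{(n)},Y^{(n)}$ in $\R^n$, they studied the \emph{H\"older ratio}
\[
\HR:=\frac{\sum_{i=1}^n|X_i^{(n)}Y_i^{(n)}|}{\|X^{(n)}\|_p\,\|Y^{(n)}\|_q}\in[0,1].
\]
Their main result is a central limit theorem \cite[Theorem A]{FP}, which they quantify by a bound of order $\log(n)/\sqrt n$ on the Kolmogorov distance \cite[Theorem B]{FP}. We give a simpler proof of both statements, in which the logarithm does not appear. The large and moderate deviation principles of \cite{FP} are not treated here.

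\subsection{Main results -- Normal approximation of the H\"older ratio}

Let $\mathbb{B}_p^n$ and $\mathbb{S}_p^{n-1}$ be the unit ball and the unit sphere of $\ell_p^n$. The cone and surface probability measures on $\mathbb{S}_p^{n-1}$, defined in Section \ref{SecBasics}, are written $\mu_p^{(n)}$ and $\sigma_p^{(n)}$. We consider all three models of \cite{FP}.

\begin{assumption}\label{AssA}
The exponents $p,q\in(1,\infty)$ satisfy $\frac1p+\frac1q=1$, and the law of $(X^{(n)},Y^{(n)})$ is
\[
\textup{(i)}\ \Unif(\mathbb{B}_p^n)\otimes\Unif(\mathbb{B}_q^n),\qquad
\textup{(ii)}\ \mu_p^{(n)}\otimes\mu_q^{(n)},\qquad\text{or}\qquad
\textup{(iii)}\ \sigma_p^{(n)}\otimes\sigma_q^{(n)}.
\]
\end{assumption}

The constants in the theorems are
\[
m_{p,q}:=M_p(1)M_q(1),\qquad
\sigma_{p,q}^2:=M_p(2)M_q(2)-2m_{p,q}^2,\qquad\text{where}\quad
M_p(s):=p^{s/p}\,\frac{\Gamma(\frac{s+1}{p})}{\Gamma(\frac1p)}.
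\]

\subsubsection{The CLT and the Berry--Esseen bound}

\begin{thmalpha}[Central limit theorem, \cite{FP}]\label{ThmCLT}
Under Assumption \ref{AssA}, we have $\sigma_{p,q}^2\in(0,\infty)$ and, as $n\to\infty$,
\[
\sqrt n\,\big(\HR-m_{p,q}\big)\xrightarrow{\ d\ }Z\sim\mathcal N(0,\sigma_{p,q}^2).
\]
\end{thmalpha}

In particular, for each $c<m_{p,q}$ the reverse inequality $\sum_{i}|X_i^{(n)}Y_i^{(n)}|\ge c\,\|X^{(n)}\|_p\|Y^{(n)}\|_q$ holds with probability tending to $1$.

\begin{rem}
In \cite{FP} the variance is given as $\langle d,\mathbf{C}d\rangle$, where, with $m=m_{p,q}$,
\[
\mathbf C=\begin{pmatrix}M_p(2)M_q(2)-m^2&m&m\\ m&p&0\\ m&0&q\end{pmatrix},
\qquad d=\Big(1,-\frac mp,-\frac mq\Big).
\]
This equals $M_p(2)M_q(2)-m^2-m^2(\frac1p+\frac1q)=\sigma_{p,q}^2$, so the two formulations agree.
\end{rem}

\begin{thmalpha}[Berry--Esseen bound]\label{ThmBE}
Under Assumption \ref{AssA}, there is a constant $C_{p,q}\in(0,\infty)$, depending on $p$ and $q$ alone, such that for $Z\sim\mathcal N(0,\sigma_{p,q}^2)$ and all $n\in\N$,
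\[
\sup_{t\in\R}\Big|\prb\big[\sqrt n\,(\HR-m_{p,q})\le t\big]-\prb[Z\le t]\Big|\le\frac{C_{p,q}}{\sqrt n}.
\]
In the models \textup{(i)} and \textup{(ii)}, the constant can be chosen independently of $p$ and $q$.
\end{thmalpha}

This is the rate conjectured in \cite[Remark 1.2]{FP}.

\subsubsection{The method and its relation to earlier work}

The proof in \cite{FP} writes the ratio as a smooth function of three empirical means, expands that function, and controls the random remainder. The surface measure is then reached through the total variation estimate of Naor and Romik \cite{NR}. The expansion can be packaged as the multivariate central limit theorem followed by the delta method, as is done for a related statistic in \cite{AMP}. For fixed $p$, the rate in Theorem \ref{ThmBE} can also be obtained along these lines, by combining \cite{NR} with the general bounds of Pinelis and Molzon \cite{PM} for the delta method, which rest on Stein's method.

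We use instead that $p$ and $q$ are conjugate. Young's inequality
\begin{equation}\label{EqYoung}
\|x\|_p\|y\|_q\le\frac{\|x\|_p^p}{p}+\frac{\|y\|_q^q}{q}=\sum_{i=1}^n\Big(\frac{|x_i|^p}{p}+\frac{|y_i|^q}{q}\Big)
\end{equation}
bounds the denominator by a sum. For generalized Gaussian vectors both sides are of order $n$, but their means differ by less than $1$. Theorem \ref{ThmCLT} then follows from a single identity, \eqref{EqIdentity} below. No multivariate limit theorem, Taylor expansion or localization is needed. The surface measure is handled by one chain of inequalities, without appeal to the total variation theorem of \cite{NR}.

The individual tools are classical. As in \cite{FP}, we start from the representation of Schechtman and Zinn \cite{SZ} and Rachev and R\"uschendorf \cite{RR}. The idea that the density of the surface measure with respect to the cone measure concentrates is due to Naor and Romik. The moment bound inside Lemma \ref{LemDeficit} is Wendel's inequality for the Gamma function, with his proof \cite{Wendel}. The deficit in Young's inequality was used by Aldaz \cite{AldazHoelder} to prove a deterministic stability version of H\"older's inequality. Finally, Lemma \ref{LemT} studies a quotient through linear combinations of its numerator and denominator, a device going back to Geary \cite{Geary}; see Novak \cite{Novak} for Berry--Esseen bounds for general ratios of sums.

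\section{Notation and Preliminaries}

\subsection{Notation}

We write $\|x\|_p=(\sum_{i=1}^n|x_i|^p)^{1/p}$, $\vol$ for Lebesgue measure on $\R^n$, and $\Phi$ for the standard normal distribution function. The $p$-generalized Gaussian law $\gamma_p$ has density proportional to $e^{-|x|^p/p}$ on $\R$, and $\Gam(a)$ is the law with density proportional to $x^{a-1}e^{-x}$ on $(0,\infty)$. From now on, $m:=m_{p,q}$ and $\sigma^2:=\sigma^2_{p,q}$. The pairs $(\zeta_i,\eta_i)$, $i\in\N$, are independent and identically distributed (iid) with law $\gamma_p\otimes\gamma_q$, and we put $\zeta:=(\zeta_1,\dots,\zeta_n)$ and $\eta:=(\eta_1,\dots,\eta_n)$.

\subsection{Basics from geometry and probability}\label{SecBasics}

The cone measure of a Borel set $A\subseteq\mathbb{S}_p^{n-1}$ is $\mu_p^{(n)}(A):=\vol([0,1]A)/\vol(\mathbb{B}_p^n)$. By scaling, $\vol([0,r]A)=r^n\vol(\mathbb{B}_p^n)\mu_p^{(n)}(A)$. So in the coordinates $r=\|x\|_p$ and $\theta=x/\|x\|_p$, Lebesgue measure is a multiple of $r^{n-1}dr\,\mu_p^{(n)}(d\theta)$. Consequently, if the density of a random vector depends only on its $\ell_p$-norm, then its direction has law $\mu_p^{(n)}$ and is independent of that norm \cite{RR,SZ}. This applies to $\Unif(\mathbb{B}_p^n)$ and to $\zeta$.

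The same coordinates show that $\|\zeta\|_p^p/p\sim\Gam(n/p)$. Hence, for $s\ge0$,
\begin{equation}\label{EqMoments}
\E\|\zeta\|_p^{s}=p^{s/p}\,\frac{\Gamma(\frac{n+s}{p})}{\Gamma(\frac np)}
\qquad\text{and}\qquad
\E\|\zeta\|_p^{s+p}=(n+s)\,\E\|\zeta\|_p^{s}.
\end{equation}
The case $n=1$ gives $\E|\zeta_1|^s=M_p(s)$, $M_p(p)=1$ and $M_p(p+1)=2M_p(1)$.

The surface measure $\sigma_p^{(n)}$ is the normalized $(n-1)$-dimensional Hausdorff measure on $\mathbb{S}_p^{n-1}$. Put $h_p(x):=(\sum_{i=1}^n|x_i|^{2p-2})^{1/2}$. The outer unit normal at $\theta\in\mathbb{S}_p^{n-1}$ has coordinates $\operatorname{sgn}(\theta_i)|\theta_i|^{p-1}/h_p(\theta)$, so the cone over a surface element at $\theta$ has height $1/h_p(\theta)$. Since the volume of a cone is base times height divided by $n$, we have (see also \cite[Lemma 2]{NR})
\begin{equation}\label{EqDensity}
\sigma_p^{(n)}(d\theta)=\frac{h_p(\theta)\,\mu_p^{(n)}(d\theta)}{\int h_p\,d\mu_p^{(n)}}.
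\end{equation}

Two more standard facts are needed for Theorem \ref{ThmBE} only. First, if $\xi\sim\Gam(a)$ and $\xi'\sim\Gam(b)$ are independent, then $\xi+\xi'\sim\Gam(a+b)$, and this sum is independent of $\xi/(\xi+\xi')$. Indeed, the joint density factorizes in these two variables. The second fact is the classical Berry--Esseen theorem \cite[Chapter XVI.5, Theorem 1]{Feller}.

\begin{proposition}\label{PropBE}
Let $\xi_1,\dots,\xi_n$ be iid real random variables with mean $0$, variance $s^2>0$ and $\E|\xi_1|^3<\infty$. Then
\[
\sup_{y\in\R}\Big|\prb\Big[\sum_{i=1}^n\xi_i\le ys\sqrt n\Big]-\Phi(y)\Big|\le\frac{3\,\E|\xi_1|^3}{s^3\sqrt n}.
\]
\end{proposition}

\section{Proofs of the main results}

Set
\[
U_i:=|\zeta_i\eta_i|,\qquad N_n:=\|\zeta\|_p\|\eta\|_q,\qquad R_n:=\frac{1}{N_n}\sum_{i=1}^nU_i.
\]
Thus $R_n$ is the H\"older ratio of $\zeta$ and $\eta$. The first lemma reduces all three models to it.

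\begin{lem}\label{LemTransfer}
In the models \textup{(i)} and \textup{(ii)}, $\HR$ has the same law as $R_n$. In the model \textup{(iii)}, there is a constant $c_{p,q}<\infty$ such that for all $n\in\N$ and all Borel sets $A\subseteq\R$,
\[
\big|\prb[\HR\in A]-\prb[R_n\in A]\big|\le\frac{c_{p,q}}{\sqrt n}.
\]
\end{lem}

\begin{proof}
The H\"older ratio depends only on the directions of its two arguments, which proves the first claim. For the second, let
\[
K:=\frac1n\sum_{i=1}^n\frac{|\zeta_i|^{2p-2}}{M_p(2p-2)},\qquad
K':=\frac1n\sum_{i=1}^n\frac{|\eta_i|^{2q-2}}{M_q(2q-2)},\qquad H:=\sqrt{KK'}.
\]
The averages $K$ and $K'$ are independent, with mean $1$ and variances $v_p/n$ and $v_q/n$, where $v_p,v_q<\infty$ do not depend on $n$. By homogeneity, $H$ equals $h_p(\zeta/\|\zeta\|_p)\,h_q(\eta/\|\eta\|_q)$ times a function of the two norms, and the norms are independent of the directions. So \eqref{EqDensity} gives
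\[
a:=\prb[\HR\in A]=\frac{\E[H\mathbf 1_A(R_n)]}{\E H},\qquad\text{that is,}\qquad \E\big[H(\mathbf 1_A(R_n)-a)\big]=0.
\]
Since $|H-1|\le|H^2-1|\le|K-1|K'+|K'-1|$, we conclude that
\[
\big|\prb[R_n\in A]-a\big|=\big|\E\big[(1-H)(\mathbf 1_A(R_n)-a)\big]\big|
\le\E|K-1|+\E|K'-1|\le\frac{\sqrt{v_p}+\sqrt{v_q}}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{ThmCLT}}

We denote the right-hand side of \eqref{EqYoung} at $(\zeta,\eta)$ by $G_n$, and the deficit by $D_n$:
\[
V_i:=\frac{|\zeta_i|^p}{p}+\frac{|\eta_i|^q}{q},\qquad G_n:=\sum_{i=1}^nV_i,\qquad D_n:=G_n-N_n\ge0.
\]

\begin{lem}\label{LemDeficit}
For all $n\in\N$, we have $\E D_n<1$.
\end{lem}

\begin{proof}
Since $p=\frac1p+\frac{p+1}{q}$, H\"older's inequality and \eqref{EqMoments} give
\[
n=\E\|\zeta\|_p^p\le\big(\E\|\zeta\|_p\big)^{1/p}\big(\E\|\zeta\|_p^{p+1}\big)^{1/q}=(n+1)^{1/q}\,\E\|\zeta\|_p.
\]
Likewise $n\le(n+1)^{1/p}\,\E\|\eta\|_q$. Multiplying, we get $\E N_n\ge n^2/(n+1)>n-1$, whereas $\E G_n=n$.
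\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCLT}]
By \eqref{EqMoments} with $n=1$,
\begin{equation}\label{EqUV}
\E U_1=m,\qquad \E V_1=1,\qquad \E[U_1V_1]=\frac{2m}{p}+\frac{2m}{q}=2m,\qquad \E V_1^2=1+\frac1p+\frac1q=2.
\end{equation}
So the iid variables $W_i:=U_i-mV_i$ are centered, with variance $\E U_1^2-4m^2+2m^2=\sigma^2$. This variance is positive, because $W_1<0$ whenever $(\zeta_1,\eta_1)$ is close to $(1,0)$. From $N_n=G_n-D_n$ we obtain the identity
\begin{equation}\label{EqIdentity}
\sqrt n\,(R_n-m)=\frac{\frac{1}{\sqrt n}\sum_{i=1}^nW_i+\frac{m}{\sqrt n}D_n}{\frac1n\sum_{i=1}^nV_i-\frac1nD_n}.
\end{equation}
By Lemma \ref{LemDeficit}, both terms containing $D_n$ tend to $0$ in $L^1$. The central limit theorem for $(W_i)$, the law of large numbers for $(V_i)$ and Slutsky's theorem show that \eqref{EqIdentity} converges in distribution to $\mathcal N(0,\sigma^2)$. Lemma \ref{LemTransfer} transfers this to $\HR$.
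\end{proof}

\subsection{Proof of Theorem \ref{ThmBE}}

We compare $R_n$ with the quotient $T_n:=\sum_{i=1}^nU_i/G_n$, to which Proposition \ref{PropBE} applies directly. Put $F_n(t):=\Phi(\sqrt n\,(t-m)/\sigma)$.

\begin{lem}\label{LemT}
For all $n\in\N$,
\[
\delta_n:=\sup_{t\in\R}\big|\prb[T_n\le t]-F_n(t)\big|\le\frac{48}{\sigma^3\sqrt n}+\frac1{2n}.
\]
\end{lem}

\begin{proof}
By Young's inequality $0\le U_i\le V_i$, so $0<T_n\le1$ almost surely. As $F_n$ is monotone, it suffices to consider $t\in[0,1]$. We have
\[
\prb[T_n\le t]=\prb\Big[\sum_{i=1}^n(U_i-tV_i)\le0\Big].
\]
By \eqref{EqUV}, $V_1$ has variance $1$ and is uncorrelated with $W_1$. Hence $U_1-tV_1=W_1+(m-t)V_1$ has mean $m-t$ and variance $\sigma^2+(t-m)^2$. Moreover, $|U_1-tV_1|\le V_1$ and $V_1\sim\Gam(1)$, so the centered third absolute moment of $U_1-tV_1$ is at most $\E(V_1+1)^3=16$. Proposition \ref{PropBE} yields
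\[
\big|\prb[T_n\le t]-\Phi(y)\big|\le\frac{48}{\sigma^3\sqrt n},\qquad y:=\frac{\sqrt n\,(t-m)}{\sqrt{\sigma^2+(t-m)^2}}.
\]
It remains to replace $y$ by $x:=\sqrt n\,(t-m)/\sigma$. If $t=m$, both vanish. Otherwise they have the same sign and $y^{-2}=x^{-2}+1/n$. Since $\max_{z>0}z^3\Phi'(z)=(3/e)^{3/2}/\sqrt{2\pi}<1$,
\[
|\Phi(x)-\Phi(y)|\le\int_{|y|}^{|x|}\frac{dz}{z^3}=\frac1{2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmBE}]
Let $\Delta_n:=D_n/G_n$. Then $T_n=R_n(1-\Delta_n)$ and $0\le R_n\le1$, so
\begin{equation}\label{EqSandwich}
R_n-\Delta_n\le T_n\le R_n.
\end{equation}
The variable $\Delta_n$ is a function of the norms of $\zeta$ and $\eta$, while $R_n$ is a function of their directions. Therefore $\Delta_n$ and $R_n$ are independent. Furthermore, $\Delta_n=1-(p\beta)^{1/p}(q(1-\beta))^{1/q}$ with $\beta:=\|\zeta\|_p^p/(pG_n)$, and $\beta$ is independent of $G_n$ by the property of Gamma variables recalled in Section \ref{SecBasics}. Thus $n\,\E\Delta_n=\E[G_n\Delta_n]=\E D_n<1$, and Markov's inequality gives $\prb[\Delta_n\le2/n]\ge\frac12$.

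The function $F_n$ is Lipschitz with constant $L_n:=\sqrt n/(\sigma\sqrt{2\pi})$. For $t\in\R$ and $u\ge0$, independence and \eqref{EqSandwich} imply
\begin{align*}
\tfrac12\,\prb[t<R_n\le t+u]&\le\prb\big[t<R_n\le t+u,\ \Delta_n\le\tfrac2n\big]\\
&\le\prb\big[t-\tfrac2n<T_n\le t+u\big]\le2\delta_n+L_n\big(u+\tfrac2n\big).
\end{align*}
Using independence once more, we may condition on $\Delta_n$ and apply this bound with $u=\Delta_n$. Together with \eqref{EqSandwich}, this gives
\[
0\le\prb[T_n\le t]-\prb[R_n\le t]\le\prb[t<R_n\le t+\Delta_n]\le4\delta_n+2L_n\Big(\E\Delta_n+\frac2n\Big)\le4\delta_n+\frac{6L_n}{n}.
\]
By Lemma \ref{LemT}, it follows that
\begin{equation}\label{EqFinal}
\sup_{t\in\R}\big|\prb[R_n\le t]-F_n(t)\big|\le5\delta_n+\frac{6L_n}{n}\le\Big(\frac{240}{\sigma^3}+\frac3\sigma+3\Big)\frac1{\sqrt n}.
\end{equation}
Lemma \ref{LemTransfer} now gives the asserted bound in all three models.

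In the models (i) and (ii), the constant is the one in \eqref{EqFinal}, so it remains to bound $\sigma$ from below uniformly in $p$. The map $p\mapsto\sigma_{p,q}^2$ is continuous and positive on $(1,\infty)$. Also $M_p(s)\to\Gamma(s+1)$ as $p\to1$, and $M_p(s)\to1/(s+1)$ as $p\to\infty$. Hence $\sigma_{p,q}^2\to\frac23-\frac12=\frac16$ at both ends of the interval, and $\inf_{p}\sigma_{p,q}^2>0$.
\end{proof}

\end{document}
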